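# TENSOR PRODUCT SPACE ANOVA UNDER GENERAL TENSOR NORMS

Claude

*Autonomous unpublished manuscript*

An interaction in a tensor product space ANOVA model is a limit of sums of products of main effects. The limit is customarily taken in the Hilbert tensor norm, and the minimax rate then exceeds the univariate rate by a power of $\log n$. We ask what happens under the other tensor norms. For two-factor interactions we find the minimax rate under every tensor norm. The univariate rate holds if and only if the norm dominates a certain Lorentz quasi-norm of the singular values, and the exact constant is then identified. For Schatten norms this constant is a value of a spectral zeta function, whose pole falls at the Hilbert norm and produces the logarithm. For interactions of any order we find the exact constant under the largest tensor norm, the rate under the smallest, and the rate up to logarithms under all others. The results hold in white noise and in Gaussian regression.

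*AMS subject classifications.* Primary 62G08; secondary 62C20, 46B28.

*Key words and phrases.* Functional ANOVA, tensor norm, minimax risk, Pinsker constant, singular value shrinkage, white noise model.

**1. Introduction.** A function of many variables can be estimated well only if it has some structure. An additive function with $m$ derivatives can be estimated at the univariate rate $n^{-2m/(2m+1)}$ [Stone (1985)]. Tensor product space ANOVA (TPS-ANOVA) models add interactions, and place each of them in the tensor product of the spaces of its main effects [Wahba (1990)]. Lin (2000) proved that with interactions of order $r$ the minimax rate becomes $[n(\log n)^{1-r}]^{-2m/(2m+1)}$.

Lin motivates the tensor product by linear and varying coefficient models, in which an interaction is a finite sum of products of main effects. When two factors are infinite dimensional, such sums have to be completed in some norm. The Hilbert norm is only one of the tensor norms in the sense of Schatten (1950) and Grothendieck. All of them agree on products, and all give the same space in the motivating examples, so the motivation does not select one. This raises a question. *Does the logarithm belong to the interaction or to the norm, and how does the minimax risk depend on the norm?*

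Later work on the smoothing spline model keeps the Hilbert norm; see Cho and Liu (2026) and Kalogridis (2026). Spectral penalties on tensor products of kernel spaces were proposed by Abernethy, Bach, Evgeniou and Vert (2006) and Signoretto, De Lathauwer and Suykens (2013). Wong and Zhang (2019) and Wang, Wong and Zhang (2022) analyzed them for covariance functions, with bounds that retain logarithms. Suzuki et al. (2016) obtained univariate rates for sums of a fixed number of products. For finite arrays, Raskutti, Yuan and Chen (2019) bound risks through Gaussian widths, and Ma and Wu (2015) treat general unitarily invariant losses. To our knowledge, neither a classification of tensor norms by minimax rate nor the exact constants below for non-Hilbert norms have appeared.

We first fix the setting. Let $m\ge1$ be an integer, and let $H$ be the space of mean zero functions in $H^m([0,1])$, with squared norm $\sum_{l=0}^m\int(f^{(l)})^2$. Let $\varphi_1,\varphi_2,\ldots$ be an orthogonal basis of $H$ that is orthonormal in $L_2$, with $\|\varphi_k\|_H=1/b_k$ and $b_1\ge b_2\ge\cdots$. An interaction of order $r$ is written

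$$f=\sum_{\mathbf j\in\mathbb N^r}\theta_{\mathbf j}\,\varphi_{j_1}(x_1)\cdots\varphi_{j_r}(x_r),\qquad \theta_{\mathbf j}=b_{\mathbf j}A_{\mathbf j},\qquad b_{\mathbf j}=b_{j_1}\cdots b_{j_r}.$$

A *tensor norm* of order $r$ is a norm $\alpha$ on finitely supported real arrays such that, for vectors $u_i$ and matrices $T_i$,

$$\alpha(u_1\otimes\cdots\otimes u_r)=\prod_i|u_i|,\qquad \alpha\big((T_1\otimes\cdots\otimes T_r)A\big)\le\alpha(A)\prod_i\|T_i\|. \tag{1}$$

The largest is the projective norm $\alpha_\wedge$ and the smallest is the injective norm $\alpha_\vee$; see Section 2.1. Lin's model uses $(\sum A_{\mathbf j}^2)^{1/2}$.

Let $\mathcal F(\alpha)$ be the $L_2$ closure of $\{f:\alpha(A)\le1\}$. Let $R_n(\alpha)$ be the minimax mean integrated squared error over $\mathcal F(\alpha)$ in the white noise model

$$y_{\mathbf j}=\theta_{\mathbf j}+n^{-1/2}z_{\mathbf j},\qquad z_{\mathbf j}\ \text{iid } N(0,1).$$

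Put

$$\gamma=\frac{2m}{2m+1},\qquad q=\frac2{2m+1},\qquad P_m=(2m+1)^{1/(2m+1)}\Big(\frac{m}{\pi(m+1)}\Big)^{\gamma},\qquad \zeta(s)=\sum_kb_k^{2s}.$$

The series $\zeta(s)$ converges exactly when $s>1/(2m)$. By Pinsker (1980), the ball of radius $\rho$ in $H$ has minimax risk $(1+o(1))P_mn^{-\gamma}\rho^q$.

The idea behind our results is the following. Where one frequency is high and the others are low, an interaction is a vector of univariate functions. After a rotation these functions are orthogonal in $H$, their norms are singular values, and each costs Pinsker's risk. Accordingly, for $K\ge1$, call $\{\mathbf j: j_i>K,\ j_l\le K\text{ for }l\ne i\}$ the $i$th *strip*. Let $A^{(i)}$ be the restriction of $A$ to this strip, viewed as a matrix with row index $j_i$ and column index $\mathbf k\in[1,K]^{r-1}$. Let $D_K=\operatorname{diag}(b_{\mathbf k})$. The *profile* of $\alpha$ is

$$\Gamma_\alpha(K)=\sup_{\alpha(A)\le1}\sum_{i=1}^r\|A^{(i)}D_K\|_q^q,\qquad \Gamma_\alpha(\infty)=\sup_K\Gamma_\alpha(K). \tag{2}$$

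Here $\|X\|_q^q=\sum_k s_k(X)^q$, and $s_1(X)\ge s_2(X)\ge\cdots$ are the singular values. Other conventions are collected at the end of the paper.

Section 3 treats two-factor interactions.

**THEOREM 1.1.** *Let $\alpha$ be any tensor norm of order two. Let $K_n$ be the least positive integer $K$ with $K^2\ge n^{1/(2m+1)}\Gamma_\alpha(K)$.*

(i) *$R_n(\alpha)\asymp n^{-\gamma}\Gamma_\alpha(K_n)$, with constants depending only on $m$.*

(ii) *If $\Gamma_\alpha(2K)/\Gamma_\alpha(K)\to1$, then $R_n(\alpha)=(1+o(1))P_mn^{-\gamma}\Gamma_\alpha(K_n)$.*

(iii) *In all cases $n^\gamma R_n(\alpha)\to P_m\Gamma_\alpha(\infty)$. The limit is finite if and only if, for some $C$ and all $A$,*

$$\sum_k k^{-1}\big(k^{1/2}s_k(A)\big)^q\le C\alpha(A)^q. \tag{3}$$

(iv) *For each $\delta>0$ there is one estimator, not depending on $\alpha$, that attains the rate in* (i) *and is asymptotically within a factor $1+\delta$ of the risk in* (ii).

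The left side of (3) is the $q$th power of the Lorentz $\ell_{2,q}$ quasi-norm of the singular values. The Hilbert norm just fails the condition, as the Schatten scale shows.

**COROLLARY 1.1.** *Let $r=2$ and $\alpha(A)=\|A\|_p$. Then*

$$R_n(\alpha)=(1+o(1))P_m\Big[2\zeta\Big(\frac1{2m+1-2/p}\Big)\Big]^{1-q/p}n^{-\gamma},\qquad 1\le p<2,$$

$$R_n(\alpha)=(1+o(1))P_m\Big[\frac{\log n}{(2m+1)\pi n}\Big]^\gamma,\qquad p=2,$$

$$R_n(\alpha)\asymp n^{-1+1/(2m+1/2+1/p)},\qquad 2<p\le\infty.$$

The middle line concerns an ellipsoid and also follows from Pinsker's theorem. It is the case in which the argument of $\zeta$ reaches the pole. Thus Lin's logarithm marks the boundary between the univariate rate and polynomially slower rates. We also show that linear estimators, and so smoothing splines with a fixed penalty, pay the logarithm under every tensor norm.

Section 4 treats all orders $r\ge2$. For a format $\mathbf N=(N_1,\ldots,N_r)$, let $|\mathbf N|=\prod N_i$, let $G_{\mathbf N}$ be a standard Gaussian array of that format, and let $\alpha^*$ be the dual norm on such arrays.

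**THEOREM 1.2.** *Every tensor norm satisfies $\liminf n^\gamma R_n(\alpha)\ge P_m\Gamma_\alpha(\infty)$. Suppose that for some $\epsilon>0$ and all $\mathbf N$,*

$$E\alpha^*(G_{\mathbf N})\le C|\mathbf N|^{1/2}\big(\max_iN_i/|\mathbf N|\big)^{\epsilon}. \tag{4}$$

*Then $n^\gamma R_n(\alpha)\to P_m\Gamma_\alpha(\infty)<\infty$. In particular,*

$$n^\gamma R_n(\alpha_\wedge)\to P_m\,r^{\gamma}\Big[\Big(1-\frac1r\Big)\,\zeta\Big(\frac1{2m-1}\Big)^{2m-1}\Big]^{(r-1)/(2m+1)}.$$

The Hilbert norm corresponds to $\epsilon=0$ in (4). For $m=1$ we have $b_k^2=1/(1+\pi^2k^2)$, and the zeta value in the last display is $1/(e^2-1)$.

**THEOREM 1.3.** *Let $Q_n(\alpha)$ be the largest $|\mathbf N|$, over formats whose sides are powers of two, such that $|\mathbf N|^mE\alpha(G_{\mathbf N})\le n^{1/2}$. For every tensor norm of order $r$ and all large $n$,*

$$c\,Q_n(\alpha)/n\le R_n(\alpha)\le C(\log n)^{r+1}Q_n(\alpha)/n.$$

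*Moreover, $R_n(\alpha)\le R_n(\alpha_\vee)\asymp n^{-1+1/(2m+1/r)}$.*

The last rate is the univariate rate for smoothness $m-(r-1)/(2r)$. So no tensor norm, in any order, costs as much as half a derivative.

Section 5 returns to the full model. Let $\mathcal F$ consist of the functions $\sum_Sf_S$ on $[0,1]^d$, where $S$ runs over a given family of subsets of $\{1,\ldots,d\}$. We require $f_S\in B_S\mathcal F(\alpha_S)$, with $B_S>0$ and $\alpha_S$ a tensor norm of order $|S|$, and the constant term lies in a bounded symmetric interval. In white noise the components are observed independently. Taking products of least favorable priors gives

$$R_n(\mathcal F)=\sum_{S\ne\emptyset}B_S^2R_{nB_S^2}(\alpha_S)+O(1/n).$$

In regression we observe $y_i=f(\mathbf x_i)+\varepsilon_i$ for $i\le n$. The errors are iid $N(0,\sigma^2)$. The $\mathbf x_i$ are iid, independent of the errors, with a density between positive constants $c_1$ and $c_2$.

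**THEOREM 1.4.** *For all $m\ge1$, all $d$ and all tensor norms, the minimax mean integrated squared error in regression satisfies*

$$(1-o(1))R_{c_2n/\sigma^2}(\mathcal F)\le R_n^{\rm reg}(\mathcal F)\le(1+o(1))R_{c_1n/\sigma^2}(\mathcal F).$$

*Hence the minimax rates above hold in regression, and so do the exact constants when the design is uniform.*

Two points are left open. One is the exact constant when the profile is not slowly varying. The other is the power of the logarithm for a general norm of order $r\ge3$.

Our estimator applies the rule of Efron and Morris (1972) on blocks. Matsuda (2024) used such blocks to attain Pinsker's constant over multivariate Sobolev ellipsoids with a fixed number of columns. Here the number of columns grows, so we need an oracle inequality with a multiplicative error. We obtain it by inflating the penalty, as Cavalier and Tsybakov (2001) did for Stein's rule. The lower bounds build on Pinsker's prior, and the proof of Theorem 1.4 is in the spirit of Reiss (2008).

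**2. The parameter space.**

2.1. *Tensor norms.* The two extreme norms are

$$\alpha_\wedge(A)=\inf\Big\{\sum_l\prod_i|u_{il}|:A=\sum_lu_{1l}\otimes\cdots\otimes u_{rl}\Big\},\qquad \alpha_\vee(A)=\max_{|u_i|\le1}\langle A,u_1\otimes\cdots\otimes u_r\rangle .$$

They are dual to each other. The triangle inequality gives $\alpha\le\alpha_\wedge$, and (1) with rank one $T_i$ gives $\alpha_\vee\le\alpha$. Also by (1), restriction to a product of index sets does not increase $\alpha$, and orthogonal maps of the factors preserve it.

For $r=2$, the tensor norms are exactly the norms $\alpha(A)=\Phi(s_1(A),s_2(A),\ldots)$, where $\Phi$ is a norm invariant under permutations and sign changes and $\Phi(1,0,\ldots)=1$. This is von Neumann's theorem. We also use the classical inequalities

$$s_{2i-1}(XY)\le s_i(X)s_i(Y),\qquad \|XY\|_q^q\le\sum_i\big(s_i(X)s_i(Y)\big)^q . \tag{5}$$

See Horn and Johnson (1991), Chapter 3.

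**LEMMA 2.1.** *With constants depending only on $r$,*

$$E\alpha_\vee(G_{\mathbf N})\le C\max_iN_i^{1/2},\qquad E\alpha(G_{\mathbf N})\,E\alpha^*(G_{\mathbf N})\le C|\mathbf N|\log(2|\mathbf N|).$$

Both bounds are known in Banach space theory. They are derived in the Appendix.

2.2. *Eigensystem and dyadic boxes.* The periodic functions form a subspace of $H$ of codimension $m$, on which the trigonometric basis diagonalizes both norms. Interlacing of eigenvalues gives

$$b_k=(\pi k)^{-m}(1+O(1/k)). \tag{6}$$

Apply the interpolation inequality $\sup g^2\le C(\int g^2)^{1-1/(2m)}\|g\|_H^{1/m}$ to $g=\sum_{k\le N}\varphi_k(x)\varphi_k$. This gives

$$\sup_x\sum_{k\le N}\varphi_k(x)^2\le CN. \tag{7}$$

Let $I_0=\{1\}$ and $I_a=(2^{a-1},2^a]$ for $a\ge1$. The *boxes* $I_{a_1}\times\cdots\times I_{a_r}$ partition $\mathbb N^r$. Write $|\mathbf a|=\sum a_i$ and $e(\mathbf a)=\lfloor\max a_i-|\mathbf a|/r\rfloor$. The format $\mathbf N$ of a box satisfies $|\mathbf N|\asymp2^{|\mathbf a|}$. At most $C(1+e)^r$ boxes have given values of $|\mathbf a|$ and $e$.

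**LEMMA 2.2.** *Let $f\in\mathcal F(\alpha)$, and let $\theta_{\mathbf a}$ and $f_{\mathbf a}$ be the parts of $\theta$ and $f$ in a box of format $\mathbf N$. Then*

$$\alpha(\theta_{\mathbf a})\le C|\mathbf N|^{-m},\qquad \int f_{\mathbf a}^2\le C2^{-|\mathbf a|(2m-1+1/r)-e(\mathbf a)},\qquad \sup|f_{\mathbf a}|\le C|\mathbf N|^{1/2-m}.$$

*The boxes with $|\mathbf N|>T$ together contribute at most $CT^{-(2m-1+1/r)}$ to $\int f^2$.*

PROOF. The first bound follows from (1) and (6), and it implies the same bound for $\alpha_\vee(\theta_{\mathbf a})$. There are $|\mathbf N|/\max N_i$ fibers along the longest side, each of Euclidean length at most $\alpha_\vee(\theta_{\mathbf a})$. This gives the second bound, and summation gives the last assertion. Finally, $f_{\mathbf a}(\mathbf x)$ is the inner product of $\theta_{\mathbf a}$ with a rank one array, whose length is at most $C|\mathbf N|^{1/2}$ by (7). □

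2.3. *The profile.* For $r=2$ define

$$\Delta(K)=\max\Big\{\sum_{k\le K}(b_{K+k}t_k)^q:\ t_k\ge0,\ \Phi(t)\le1\Big\}.$$

**LEMMA 2.3.** *Let $r=2$ and $\Gamma=\Gamma_\alpha$. Then*

$$\Gamma(K)=\max\Big\{\sum_{k\le K}b_k^q(t_k^q+u_k^q):\ t_k,u_k\ge0,\ \Phi(t_1,\ldots,t_K,u_1,\ldots,u_K)\le1\Big\}. \tag{8}$$

*The sequence $\Gamma(K)$ is nondecreasing, $\Gamma(K)/K$ is nonincreasing, and $\Delta(K)\le\Gamma(K)$. If $\Gamma(2K)/\Gamma(K)\to1$, then $\Delta(K)=o(\Gamma(K))$.*

PROOF. Let $\Sigma$ be diagonal with entries $1$ up to index $K$ and $-1$ afterwards. The matrix $(A-\Sigma A\Sigma)/2$ has $\alpha$-norm at most $\alpha(A)$, and its singular values are those of $A^{(1)}$ and $A^{(2)}$ together. Hence (5) bounds $\Gamma(K)$ by the right side of (8). Equality is obtained when $A$ vanishes off the strips and $A^{(1)},A^{(2)}$ have orthogonal columns of lengths $t_k,u_k$.

It follows that $\Gamma$ is nondecreasing and $\Delta\le\Gamma$. By rearrangement, a maximizer in (8) can be taken nonincreasing in $k$. Dropping its last term shows that $\Gamma(K)/K$ is nonincreasing.

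Now place $1-x$ times a maximizer for $\Gamma(K)$ in positions $1,\ldots,K$, and $x$ times a maximizer for $\Delta(K)$ in positions $K+1,\ldots,2K$. For $0<x<1$ this gives

$$\Gamma(2K)\ge(1-x)^q\Gamma(K)+x^q\Delta(K)\ge(1-x)\Gamma(K)+x^q\Delta(K).$$

If $\Gamma(2K)/\Gamma(K)\to1$, then $\limsup\Delta/\Gamma\le x^{1-q}$. Since $q<1$, we conclude by letting $x\to0$. □

**LEMMA 2.4.** *Let $\zeta_K=\sum_{k\le K}b_k^{2/(2m-1)}$. In order $r\ge2$,*

$$\Gamma_{\alpha_\wedge}(K)=r^\gamma\big[(1-1/r)\,\zeta_K^{2m-1}\big]^{(r-1)/(2m+1)}.$$

PROOF. Let $A$ be a product of unit vectors, and let $\sin\phi_i$ be the length of the part of the $i$th vector beyond index $K$. Then

$$\sum_i\|A^{(i)}\|_1=\sum_i\sin\phi_i\prod_{l\ne i}\cos\phi_l .$$

The right side is a symmetric multilinear form in the unit vectors $(\cos\phi_i,\sin\phi_i)$. By Banach (1938), such a form attains its norm at equal arguments. Its maximum is therefore

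$$w_r=\max_\phi r\sin\phi\cos^{r-1}\phi=r^{1/2}(1-1/r)^{(r-1)/2}.$$

This maximum is familiar from the entanglement of the W state [Wei and Goldbart (2003)]. By convexity, $\sum_i\|A^{(i)}\|_1\le w_r\alpha_\wedge(A)$ for all $A$. Since $q/(1-q)=2/(2m-1)$, (5) and Hölder's inequality give

$$\Gamma_{\alpha_\wedge}(K)\le w_r^q\,(r\zeta_K^{r-1})^{1-q}.$$

This equals the stated value.

For the converse, let $\omega_k=b_k^{2/(2m-1)}/\zeta_K$ and $\sin^2\phi=1/r$. Write $\mathbf e_k$ for the coordinate vectors. Choose orthonormal vectors $h_{\mathbf k}$, $\mathbf k\in[1,K]^{r-1}$, supported beyond $K$. Put

$$A=\sum_{\mathbf j\in[1,K]^r}\omega_{j_1}\cdots\omega_{j_r}\bigotimes_{i=1}^r\big(\mathbf e_{j_i}\cos\phi+h_{\mathbf j_{-i}}\sin\phi\big),$$

where $\mathbf j_{-i}$ omits the $i$th index. This is an average of products of unit vectors, so $\alpha_\wedge(A)\le1$. Column $\mathbf k$ of $A^{(i)}$ is $(w_r/r)\,\omega_{k_1}\cdots\omega_{k_{r-1}}h_{\mathbf k}$. The columns are orthogonal and $\sum_{k\le K}(\omega_kb_k)^q=\zeta_K^{1-q}$, so the upper bound is attained. □

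**3. Two-factor interactions in the white noise model.** For $\rho>0$, define Pinsker's bandwidth $J=J(\rho)$ by

$$\frac{m\,\pi^{2m}J^{2m+1}}{(m+1)(2m+1)}=n\rho^2,\qquad\text{so that}\qquad \frac{m}{m+1}\,\frac Jn=P_mn^{-\gamma}\rho^q. \tag{9}$$

3.1. *A singular value shrinkage estimator.* Fix $\eta=2^{-\ell}$ with $\ell\ge4$ an integer. In the next two lemmas, $Y$ is a matrix $X$ plus iid $N(0,1/n)$ noise. If $X$ has $M$ rows, put

$$\Lambda(X)=\min_S\Big\{\|X(I-S)\|_2^2+\frac Mn\|S\|_2^2\Big\}=\sum_i\frac{s_i(X)^2M/n}{s_i(X)^2+M/n}.$$

For any $M$, put $\Psi_M(X)=\sum_i\min\{s_i(X)^2,M/n\}$. Then $\Lambda(X)\le\Psi_M(X)$ if $X$ has at most $M$ rows, and $\Psi_M$ does not increase on passing to a submatrix. Taking $S$ block diagonal shows that $\Lambda([X_1,X_2])\le\Lambda(X_1)+\Lambda(X_2)$.

**LEMMA 3.1.** *If $X$ has $M$ rows and at most $\eta^3M$ columns, then the estimator*

$$\hat X=Y\big(I-(1+4\eta)(M/n)(Y^TY)^{-1}\big)_+$$

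*satisfies $E\|\hat X-X\|_2^2\le(1+C\eta)\Lambda(X)+Cn^{-1}M^2e^{-c\eta^2M}$.*

**LEMMA 3.2.** *Suppose both sides of $X$ are at most $M$. Let $\hat X$ retain the singular values of $Y$ that exceed $6(M/n)^{1/2}$. Then $E\|\hat X-X\|_2^2\le C\Psi_M(X)+Cn^{-1}M^2e^{-cM}$.*

Both proofs are in the Appendix. Lemma 3.2 is essentially due to Bunea, She and Wegkamp (2011).

For $a>4\ell$, cut $I_a$ into $1/\eta$ consecutive *groups* of length $\eta2^{a-1}$. Let $D=\operatorname{diag}(b_j)$.

**LEMMA 3.3.** *Let $V$ be a finitely supported matrix, and let $X_T$ consist of the rows of $X=DV$ in group $T$. Then*

$$\sum_T\Lambda(X_T)\le(1+C\eta)P_mn^{-\gamma}\|V\|_q^q .$$

PROOF. Rotating the columns changes neither side, so we may assume that the columns of $V$ are orthogonal. By subadditivity of $\Lambda$, it suffices to treat one column, of length $\rho$.

Let $J=J(\rho)$. For a group with last element $j_T$, choose the scalar $S=(1-(j_T/J)^m)_+$. The variance terms sum to at most

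$$\frac1n\int_0^J\big(1-(x/J)^m\big)^2dx=\frac Jn\,\frac{2m^2}{(m+1)(2m+1)}.$$

For $j\in T$ we have $j_T\le(1+\eta)j$ and $j>\eta^{-4}$. By (6), the bias terms sum to at most

$$(1+C\eta)(\pi J)^{-2m}\rho^2=(1+C\eta)\frac Jn\,\frac m{(m+1)(2m+1)}.$$

Add the two bounds and use (9). □

We now define the estimator $\hat f_\eta$ for $r=2$. On $[1,2^{4\ell}]^2$ it keeps the data. For $a>4\ell$ put $k_a=\eta^42^{a-1}$, and divide the level $\{\max(j,k)\in I_a\}$ into two kinds of blocks.

- The *thin* blocks are $T\times[1,k_a]$, for the groups $T\subset I_a$, and their transposes. On these we use Lemma 3.1.
- The *wide* blocks are $I_a\times(k_a,2^a]$ and $(k_a,2^{a-1}]\times I_a$. On these we use Lemma 3.2 with $M=2^a$.

The estimator does not depend on $\alpha$.

**PROPOSITION 3.1.** *For every tensor norm of order two, every $f\in\mathcal F(\alpha)$ and every $K\ge1$,*

$$E\int(\hat f_\eta-f)^2\le(1+C\eta)P_mn^{-\gamma}\Gamma_\alpha(K)+C_\eta\Big[\frac{K^2}n+n^{-\gamma}\Delta(K)+\frac{\Delta(K)^{2m+1}}{K^{4m}}\Big].$$

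PROOF. By Lemmas 3.1 and 3.2, the risk is at most

$$(1+C\eta)\sum_{\rm thin}\Lambda+C\sum_{\rm wide}\Psi_{2^a}+C_\eta/n,$$

with $\Lambda$ and $\Psi$ evaluated at the blocks of $\theta$. By monotone convergence it suffices to bound this for finitely supported $A$.

Let $a_0$ be the least integer with $\eta^42^{a_0}\ge K$. The levels $a\le a_0$ contribute at most $C4^{a_0}/n\le C_\eta K^2/n$.

For $a>a_0$ we have $k_a\ge K$. Split each thin block into its first $K$ columns and the rest. The first parts lie in the two strips. By Lemma 3.3 with $V=A^{(i)}D_K$, they contribute at most $(1+C\eta)P_mn^{-\gamma}\Gamma_\alpha(K)$.

At level $a$ there remain at most $2+2/\eta$ pieces. Each is a submatrix of the restriction $X_a$ of $\theta$ to $I_a\times(K,2^a]$, or of the analogous restriction of $\theta^T$. It therefore suffices to bound $\sum_a\Psi_{2^a}(X_a)$.

Let $t_i=s_i(A)$. By (5),

$$s_{2i}(X_a)\le s_{2i-1}(X_a)\le C2^{-ma}t_ib_{K+i},$$

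and these singular values vanish unless $2^a\ge i$. For every $\rho\ge0$,

$$\sum_a\min(2^{-2ma}\rho^2,\,2^a/n)\le Cn^{-\gamma}\rho^q .$$

So the indices $i\le K$ contribute at most $Cn^{-\gamma}\Delta(K)$. The indices $i>K$ contribute at most

$$C\sum_{i>K}t_i^2i^{-4m}\le Ct_K^2K^{1-4m}.$$

Finally, $K(b_{2K}t_K)^q\le\Delta(K)$ gives $t_K^2\le C\Delta(K)^{2m+1}/K$. □

3.2. *The minimax risk.* The next two lemmas will be used in every order.

**LEMMA 3.4.** *Let finitely many coordinates of $\theta$, in some orthonormal system, have independent $N(0,v_i)$ priors, the others being fixed. Put $\beta=\sum v_i/(1+nv_i)$. The squared error $L$ of any estimator on the random coordinates satisfies $E\min(L,\beta)\ge\beta-(\beta/n)^{1/2}$. Consequently,*

$$R_n(\alpha)\ge\beta\,P\{f\in\mathcal F(\alpha)\}-(\beta/n)^{1/2}.$$

PROOF. The posterior is Gaussian with variances $v_i/(1+nv_i)\le1/n$. By Anderson's inequality, $L$ is stochastically larger than the squared length $L_0$ of a centered Gaussian vector with these variances. Since $EL_0=\beta$ and $\operatorname{var}L_0\le2\beta/n$,

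$$E(\beta-L)_+\le\tfrac12E|L_0-\beta|\le(\beta/n)^{1/2}.$$

The maximum risk is at least $E\min(L,\beta)-\beta P\{f\notin\mathcal F(\alpha)\}$. □

**LEMMA 3.5.** *Let $W$ have at most $K$ columns and independent centered Gaussian entries. Suppose every variance is at most $s^2$, and the variances in each column sum to at most $1-\delta$. Then $P(\|W\|>1)\le2\cdot9^K\exp(-c\delta^2/s^2)$.*

The proof is in the Appendix.

Pinsker's prior variances are $v_j(\rho)=n^{-1}((J/j)^m-1)_+$, with $J=J(\rho)$. From (6), (9) and comparison with integrals,

$$\sum_j\frac{v_j(\rho)}{b_j^2}=(1+o(1))\rho^2\ \text{ as }J\to\infty,\qquad \max_j\frac{v_j(\rho)}{b_j^2}\le\frac{C\rho^2}J, \tag{10}$$

$$\sum_{j>K}\frac{v_j(\rho)}{1+nv_j(\rho)}\ge P_mn^{-\gamma}\rho^q-\frac{K+1}n. \tag{11}$$

**PROPOSITION 3.2.** *For every tensor norm of order two, every $K\ge1$ and $0<\delta<1/4$,*

$$R_n(\alpha)\ge(1-4\delta)P_mn^{-\gamma}\Gamma_\alpha(K)-C_\delta K^2/n .$$

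PROOF. Let $(t,u)$ attain (8), and put $\rho_k=(1-\delta)b_kt_k$. Call $k\le K$ active if $J(\rho_k)\ge\kappa K$, where $\kappa$ is a large constant depending only on $m$ and $\delta$. For active $k$ and $j>K$, let $\theta_{jk}$ be independent $N(0,v_j(\rho_k))$. Fill the second strip independently in the same way, using $u$. Set all other coefficients to zero.

Then $A^{(1)}=W\operatorname{diag}(t)$, where the inactive columns of $W$ are zero. By (10), for large $\kappa$ the matrix $W$ satisfies Lemma 3.5 with $s^2=C/(\kappa K)$. Enlarging $\kappa$, we get $P(\|W\|>1)\le\delta$. The same holds in the second strip. When both matrices are contractions, the singular values of $A$ are dominated by those listed in $(t,u)$. Hence $P\{\alpha(A)\le1\}\ge1-2\delta$.

By (9), an inactive column has $P_mn^{-\gamma}\rho_k^q\le\kappa K/n$. Thus (11) gives

$$\beta\ge(1-\delta)P_mn^{-\gamma}\Gamma_\alpha(K)-C\kappa K^2/n .$$

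Apply Lemma 3.4 together with $(\beta/n)^{1/2}\le\delta\beta+1/(4\delta n)$. □

PROOF OF THEOREM 1.1. Write $\Gamma=\Gamma_\alpha$ and $\tau_n=n^{-\gamma}\Gamma(K_n)$. Since $\Gamma(1)\ge b_1^q$, we have $K_n\to\infty$ uniformly in $\alpha$. Minimality of $K_n$ gives

$$(K_n-1)^2\le n\tau_n\le K_n^2,\qquad \Gamma(K_n)^{2m+1}K_n^{-4m}\le K_n^2/n. \tag{12}$$

Proposition 3.1 with $K=K_n$ bounds the risk of $\hat f_\eta$ by $C_\eta\tau_n$. For the lower bound take $K=\lceil xK_n\rceil$ with $0<x<1$. Lemma 2.3 gives $\Gamma(K)\ge x\Gamma(K_n)$. Proposition 3.2 with $\delta=1/8$ then gives $R_n(\alpha)\ge(P_mx/2-Cx^2)\tau_n$ for large $n$. A small fixed $x$ proves (i).

Under the hypothesis of (ii), the same $K$ satisfies $\Gamma(K)/\Gamma(K_n)\to1$ and $\Delta(K)=o(\Gamma(K_n))$. By (12) and the two propositions,

$$1-4\delta-C_\delta x^2-o(1)\le\frac{R_n(\alpha)}{P_m\tau_n}\le\frac{\sup_fE\int(\hat f_\eta-f)^2}{P_m\tau_n}\le1+C\eta+C_\eta x^2+o(1).$$

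Let $n\to\infty$, then $x\to0$, then $\delta\to0$. Since $\eta$ is arbitrarily small, (ii) and (iv) follow.

If $\Gamma$ is bounded, (ii) gives the limit in (iii). If it is unbounded, (i) does. By (8), $\Gamma(\infty)$ is within a factor two of $\sup\{\sum_k(b_ks_k(A))^q:\alpha(A)\le1\}$. Since $b_k^q\asymp k^{q/2-1}$, it is finite exactly when (3) holds. □

3.3. *Examples and linear estimators.*

PROOF OF COROLLARY 1.1. By (8) and Hölder's inequality,

$$\Gamma_\alpha(K)=\Big(2\sum_{k\le K}b_k^{2s}\Big)^{1-q/p},\qquad s=\frac1{2m+1-2/p}.$$

For $p<2$ the series converges. For $p=2$ the profile is asymptotic to $(2\pi^{-1}\log K)^\gamma$, and $2\log K_n$ is asymptotic to $(\log n)/(2m+1)$. For $p>2$ the profile has order $K^{q(1/2-1/p)}$, so $K_n^2\asymp n^{1/(2m+1/2+1/p)}$. Apply Theorem 1.1 and (12). □

REMARK. Other powers of the logarithm also occur. Consider the tensor norms

$$\sum_k(\sqrt k-\sqrt{k-1})\,s_k(A)\qquad\text{and}\qquad\max_kk^{-1/2}\sum_{i\le k}s_i(A).$$

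Both agree with the Hilbert norm whenever the nonzero singular values are equal. Their profiles have orders $(\log K)^{1-q}$ and $\log K$. The upper bounds follow from Hölder's inequality and from $s_k\le k^{-1/2}$, respectively, and $t_k$ proportional to $k^{-1/2}$ gives the lower bounds. The minimax rates are therefore $n^{-\gamma}(\log n)^{(2m-1)/(2m+1)}$ and $n^{-\gamma}\log n$, one on each side of Lin's rate.

The next proposition uses the quadratic hull argument of Donoho, Liu and MacGibbon (1990).

**PROPOSITION 3.3.** *For every tensor norm of order $r$, every linear estimator has maximum risk at least $c[n(\log n)^{1-r}]^{-\gamma}$ over $\mathcal F(\alpha)$.*

PROOF. The set $\{\mathbf j:\prod j_i\le T\}$ has $M\asymp T(\log T)^{r-1}$ elements. Choose one uniformly and give it the coefficient $\pm(M/n)^{1/2}$ with a random sign. By (1), the resulting function lies in $\mathcal F(\alpha)$ if $M/n\le cT^{-2m}$.

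This prior has the same first two moments as the prior with $M$ independent $N(0,1/n)$ coordinates. A linear estimator has the same average risk under both, and so its maximum risk is at least $M/(2n)$. Take the largest admissible integer $T$. □

**4. Interactions of higher order.** For $f\in\mathcal F(\alpha)$, a box of format $\mathbf N$ can be estimated with risk at most

$$\min\big\{|\mathbf N|/n,\ C|\mathbf N|^{-m}n^{-1/2}E\alpha^*(G_{\mathbf N})\big\}. \tag{13}$$

The raw data give the first bound. For the second, project the data onto the ball $\{\alpha\le C|\mathbf N|^{-m}\}$ of Lemma 2.2. The projection $\hat\theta$ satisfies

$$|\hat\theta-\theta_{\mathbf a}|^2\le n^{-1/2}\langle z,\hat\theta-\theta_{\mathbf a}\rangle\le2C|\mathbf N|^{-m}n^{-1/2}\alpha^*(z).$$

4.1. *The exact constant.*

PROOF OF THEOREM 1.2. We begin with the upper bound, assuming (4). Fix $\eta$ and a power of two $K$. Choose $a_0$ with $\eta^42^{a_0}\ge K^{r-1}$. Keep the data on $[1,K]^r$ and on the rows $j_i\le2^{a_0}$ of each strip. On the later rows of each strip, apply Lemma 3.1 group by group. By Lemma 3.3, the total risk of these parts is at most

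$$(1+C\eta)P_mn^{-\gamma}\Gamma_\alpha(K)+O(1/n).$$

Every remaining box has at least two indices $a_i>\log_2K$. Consider the boxes in which $a_1$ is largest; the other cases are the same. Put $s=a_2+\cdots+a_r$, so that $s>\log_2K$. For fixed $a_2,\ldots,a_r$, (4) and (13) bound the risk by

$$C\sum_{a_1}\min\big\{2^{|\mathbf a|}/n,\ 2^{|\mathbf a|(1/2-m)}n^{-1/2}2^{-\epsilon s}\big\}\le Cn^{-\gamma}2^{-\epsilon qs}.$$

Consequently,

$$\limsup_n n^\gamma R_n(\alpha)\le P_m\Gamma_\alpha(K)+C\sum_{s>\log_2K}(1+s)^{r-2}2^{-\epsilon qs}.$$

The right side is finite, because every column of $A^{(i)}$ has length at most $\alpha(A)$. Letting $K\to\infty$ bounds the left side by $P_m\Gamma_\alpha(\infty)$.

For the lower bound let $\alpha$ be arbitrary. Fix $K$, $0<\delta<1$ and a finitely supported $A$ with $\alpha(A)\le1$. When $r\ge3$, deleting the entries of $A$ off the strips may increase its norm. We therefore keep them, and move them to frequencies at which they cannot be detected.

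Write the singular value decompositions

$$A^{(i)}D_K=\sum_l\rho_{il}\,u_{il}\,w_{il}^T,\qquad \rho_{il}>0.$$

Let $\xi_{il}$ be independent Gaussian vectors supported on $j>K$, with independent coordinates of variances $v_j((1-\delta)\rho_{il})$. With $\Pi_K$ the projection on the first $K$ coordinates, put

$$T_i=\Pi_K+\sum_l\rho_{il}^{-1}(D^{-1}\xi_{il})\,u_{il}^T,\qquad A'=(T_1\otimes\cdots\otimes T_r)A .$$

By (10) and Lemma 3.5, all the $T_i$ are contractions with probability tending to one. On that event, $\alpha(A')\le1$.

The coefficient array $\theta=(b_{\mathbf j}A'_{\mathbf j})$ has three parts. On $[1,K]^r$ it is nonrandom. On the $i$th strip it equals $\sum_l\xi_{il}w_{il}^T$. The remaining part $\theta''$ involves $D(T_i-\Pi_K)$ in at least two factors, so $|\theta''|\le C_A\max|\xi_{il}|^2$, with $C_A$ independent of $n$. Now

$$E|\xi_{il}|^2\le n^{-1}J^m\sum_{j\le J}j^{-m}=O\big(n^{-(m+1)/(2m+1)}\log n\big)=o(n^{-1/2}).$$

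Hence $n^{1/2}|\theta''|\to0$ in probability. Deleting $\theta''$ thus changes the joint law of the $\xi_{il}$ and the data by $o(1)$ in total variation.

After the deletion, Lemma 3.4 applies. By (9) and (11),

$$\beta=(1-\delta)^qP_mn^{-\gamma}\sum_{i,l}\rho_{il}^q+O(1/n).$$

The truncated loss $\min(L,\beta)$ is at most $\beta$. Restoring $\theta''$ and restricting to $\{\alpha(A')\le1\}$ therefore cost $o(\beta)$, and $R_n(\alpha)\ge(1-o(1))\beta$. Let $\delta\to0$ and take the supremum over $A$ and $K$.

Finally, Lemma 2.1 shows that $\alpha_\wedge$ satisfies (4) with $\epsilon=1/2$. Lemma 2.4 gives its constant. □

REMARK. Condition (4) also holds if, for some $p<2$, $\alpha$ dominates the Schatten $p$-norms of all $r$ matrix unfoldings of the array. Unfold along the longest side. The shorter side $M$ of this matrix is at least $(|\mathbf N|/\max N_i)^{1/(r-1)}$, and the expected dual Schatten norm of $G_{\mathbf N}$ is at most $2M^{1-1/p}(|\mathbf N|/M)^{1/2}$.

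4.2. *The rate under an arbitrary tensor norm.*

PROOF OF THEOREM 1.3. Write $Q=Q_n(\alpha)$. Formats $(N,1,\ldots,1)$ show that $Q\ge n^{1/(2m+1)}/2$.

Take a format attaining $Q$, and give the coefficients in $\prod[1,N_i]$ independent $N(0,c_0/n)$ priors. By (1) and (6),

$$E\alpha(A)\le C|\mathbf N|^m(c_0/n)^{1/2}E\alpha(G_{\mathbf N})\le1/2$$

for small $c_0$. Markov's inequality and Lemma 3.4 give $R_n(\alpha)\ge cQ/n$.

For the upper bound, estimate the boxes with $|\mathbf N|>n$ by zero. By Lemma 2.2 this costs $O(1/n)$. At most $C(\log n)^r$ boxes remain, and each one with $|\mathbf N|\le Q$ costs at most $Q/n$.

A box with $|\mathbf N|>Q$ contains a format $\mathbf N'$ whose sides are powers of two and for which $|\mathbf N'|=2Q$. By maximality of $Q$,

$$E\alpha(G_{\mathbf N})\ge E\alpha(G_{\mathbf N'})>n^{1/2}(2Q)^{-m}.$$

By (13) and Lemma 2.1, this box costs at most

$$C(\log n)|\mathbf N|^{1-m}Q^m/n\le C(\log n)Q/n .$$

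This proves the first assertion.

For $\alpha_\vee$, cubic formats and Lemma 2.1 give $Q_n\ge cn^{1/(2m+1/r)}$, and the lower bound follows. For the upper bound, either keep or discard each box, whichever has the smaller risk bound. By Lemma 2.2 the risk is at most

$$C\sum_{e\ge0}(1+e)^r\sum_{l\ge0}\min\big\{2^l/n,\ 2^{-l(2m-1+1/r)-e}\big\}\le\frac Cn\sum_{e\ge0}(1+e)^r(n2^{-e})^{1/(2m+1/r)}.$$

This has the stated order. Since $\mathcal F(\alpha)\subset\mathcal F(\alpha_\vee)$, the proof is complete. □

REMARK. For $r=3$, a bounded profile does not imply the univariate rate, so (4) cannot simply be dropped from Theorem 1.2. Call an array an atom if, for some integer $M\ge1$, its three unfoldings have rank at most $M$ and its injective norm is at most $M^{-3/4}$. The gauge $\alpha$ of the convex hull of the atoms is a tensor norm. Lemma 2.1 gives $E\alpha(G_{(M,M,M)})\le CM^{5/4}$. By Theorem 1.3, $R_n(\alpha)\ge cn^{-1+1/(2m+5/6)}$.

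On the other hand, an atom has projective norm at most $M^2M^{-3/4}$. Any $k$ columns of one of its strips therefore have trace norm at most

$$\min(k^{1/2}M^{-1/4},\,M^{5/4})\le k^{5/12}.$$

This bound passes to the convex hull. Order the columns by decreasing $b_{\mathbf k}$ and split them into sets of sizes $2^l$. Subadditivity of $\|\cdot\|_q^q$ and Hölder's inequality give

$$\Gamma_\alpha(\infty)\le C\sum_l2^{l(1-q)}\big[(1+l)^m2^{-lm}2^{5l/12}\big]^q=C\sum_l(1+l)^{mq}2^{-lq/12}<\infty .$$

**5. The regression model.** We reduce both experiments to linear models of dimension $o(n/\log n)$, and then compare their information matrices.

PROOF OF THEOREM 1.4. The risk $R_n(\mathcal F)$ is nonincreasing in $n$. Also $nR_n(\mathcal F)=R_1(n^{1/2}\mathcal F)$ is nondecreasing. Hence terms of order $o(1/n)$ are negligible, and multiplying $n$ by a factor near one changes the risk by a factor near one.

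Let $r$ be the highest order in the model and let $T=n^{(2r+1)/(2r+2)}$. Let $\Pi$ retain the constant and, in each component, the boxes with $|\mathbf N|\le T$. Put $h=f-\Pi f$ and $\epsilon_n=n^{-1/(2r)}$. By Lemma 2.2, uniformly over $\mathcal F$,

$$n\int h^2\le C\epsilon_n,\qquad \sup h^2\le C\epsilon_n .$$

It follows that $E\exp\{\sum_ih(\mathbf x_i)^2/\epsilon_n\}$ is bounded. So $\sum_ih(\mathbf x_i)^2\le\epsilon_n^{1/2}$ except with probability $o(1/n)$.

Given the design, the log likelihood ratio between $f$ and $\Pi f$ is $N(\pm v/2,v)$ under the two laws, where $v=\sum_ih(\mathbf x_i)^2/\sigma^2$. Its absolute value is thus at most $\epsilon_n^{1/8}$, except with probability $o(1/n)$ under either law. The same holds in white noise with any sample size of order $n$.

We may project all estimators onto a fixed $L_2$ ball containing $\mathcal F$ and $\Pi\mathcal F$, so the loss is bounded. Exchanging the two laws then changes a risk by a factor $1+o(1)$ and a term $o(1/n)$. Exchanging the targets $f$ and $\Pi f$ changes its square root by $o(n^{-1/2})$. It therefore suffices to prove the theorem for $\Pi\mathcal F$.

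By (7), the squares of the retained basis functions sum to at most $CT(\log T)^{r-1}=o(n/\log n)$ at every point. Fix $\delta>0$. By the matrix Chernoff inequality [Tropp (2012), Theorem 1.1], their empirical Gram matrix $\hat\Sigma$ satisfies

$$(1-\delta)c_1I\le\hat\Sigma\le(1+\delta)c_2I$$

except with probability $o(1/n)$. Given such a design, the least squares estimate is sufficient and has law $N(\theta,\sigma^2(n\hat\Sigma)^{-1})$.

Adding independent Gaussian noise converts this estimate into a white noise observation with sample size $(1-\delta)c_1n/\sigma^2$. This gives the upper bound.

Conversely, the estimate can be generated by adding noise to a white noise observation with sample size $(1+\delta)c_2n/\sigma^2$. A least favorable prior for that white noise problem does not depend on the design. Its conditional Bayes risk in regression is at least the white noise minimax risk, which gives the lower bound. Let $\delta\to0$. □

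## APPENDIX

PROOF OF LEMMA 2.1. Take a $1/(2r)$-net of the unit sphere of $\mathbb R^{N_i}$ with at most $(1+4r)^{N_i}$ points. The injective norm is at most twice the maximum over the product of these nets. The Gaussian maximal inequality gives the first bound.

For the second, put $N=|\mathbf N|$ and $G=G_{\mathbf N}$. We use the theorem of Lewis, Figiel, Tomczak-Jaegermann and Pisier [see Pisier (1989), Chapters 2 and 3]. It states that for every norm $\alpha$ on $\mathbb R^N$ there is an invertible $T$ with

$$E\alpha(TG)\,E\alpha^*((T^{-1})^TG)\le CN\log(2N).$$

By polar decomposition we may take $T$ positive definite. Let $U$ be a tensor product of independent Haar orthogonal matrices. It preserves $\alpha$, $\alpha^*$ and the law of $G$, and $E\,UTU^{-1}=(\operatorname{tr}T/N)I$. Jensen's inequality gives

$$(\operatorname{tr}T/N)\,E\alpha(G)\le E\alpha(TG),$$

and likewise for $T^{-1}$ and $\alpha^*$. Multiply the two inequalities and use $\operatorname{tr}T\,\operatorname{tr}T^{-1}\ge N^2$. □

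The next two proofs use a bound from Davidson and Szarek (2001). The singular values of a standard Gaussian $M\times K$ matrix, $K\le M$, lie within $\sqrt K+x$ of $\sqrt M$, except with probability $2e^{-x^2/2}$.

PROOF OF LEMMA 3.1. Rescale so that $M/n=1$. Write $Y=X+W$ and $\Lambda=\Lambda(X)$, and let $\Pi_X$ project onto the column space of $X$. Except with probability $Ce^{-c\eta^2M}$,

$$\|W^TW-I\|\le\eta,\qquad\|\Pi_XW\|\le\eta. \tag{14}$$

The singular values of $\hat X-Y$ never exceed $(1+4\eta)^{1/2}$. By the Cauchy–Schwarz inequality, the complement of (14) thus contributes at most $CMe^{-c\eta^2M}$ to the risk. From now on assume (14).

For symmetric $S$ with $0\le S\le I$, define

$$L(S)=\|YS-X\|_2^2,\qquad U(S)=\|Y(I-S)\|_2^2+2\operatorname{tr}S .$$

Diagonalizing $Y^TY$ shows that $\hat X=Y\hat S$, where $\hat S$ minimizes $U(S)+8\eta\operatorname{tr}S$.

Split the singular value decomposition as $X=X'+X''$, where $X'$ carries the singular values above $1$. Then $\operatorname{rank}X'\le2\Lambda$. Expanding the square gives, with $c_0$ independent of $S$,

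$$L(S)-U(S)-c_0=2\operatorname{tr}\{(W^TW-I)S\}+2\langle W,X''S\rangle-2\langle W,X'(I-S)\rangle .$$

Each of the first two terms is at most $2\eta\operatorname{tr}S$ in absolute value. The absolute value of the third is at most

$$2\eta(2\Lambda)^{1/2}\|X(I-S)\|_2\le\eta\big(2\Lambda+\|X(I-S)\|_2^2\big).$$

Since $X(I-S)=WS-(YS-X)$, we have $\|X(I-S)\|_2^2\le2L(S)+4\operatorname{tr}S$. Therefore

$$|L(S)-U(S)-c_0|\le\eta\big(8\operatorname{tr}S+2\Lambda+2L(S)\big). \tag{15}$$

Let $S_0=X^TX(I+X^TX)^{-1}$. Then $\operatorname{tr}S_0=\Lambda$, and by (14),

$$L(S_0)\le(1+2\eta)\big(\|S_0\|_2^2+\|X(I-S_0)\|_2^2\big)=(1+2\eta)\Lambda .$$

Apply (15) at $\hat S$ and at $S_0$, and use the minimality of $\hat S$. This gives

$$(1-2\eta)L(\hat S)\le(1+2\eta)L(S_0)+20\eta\Lambda ,$$

and hence $L(\hat S)\le(1+C\eta)\Lambda$. □

PROOF OF LEMMA 3.2. Put $\tau=3(M/n)^{1/2}$. We have $\|Y-X\|\le\tau$ except with probability $2e^{-M/2}$. Since always $\|\hat X-Y\|\le2\tau$, the exceptional event contributes only the stated remainder.

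The matrix $\hat X$ minimizes $\|Y-V\|_2^2+4\tau^2\operatorname{rank}V$. Let $\hat k=\operatorname{rank}\hat X$ and let $V$ have rank $k$. When $\|Y-X\|\le\tau$,

$$\|\hat X-X\|_2^2+4\tau^2\hat k\le\|V-X\|_2^2+4\tau^2k+2\tau(\hat k+k)^{1/2}\|\hat X-V\|_2 .$$

The last term is at most $4\tau^2(\hat k+k)+\frac12\|\hat X-X\|_2^2+\frac12\|V-X\|_2^2$. Hence

$$\|\hat X-X\|_2^2\le3\|V-X\|_2^2+16\tau^2k .$$

Take for $V$ the part of $X$ with singular values above $\tau$. □

PROOF OF LEMMA 3.5. For a unit vector $x$, $|Wx|^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights are at most $s^2$ and sum to at most $1$. By Bernstein's inequality, the sum differs from its mean by more than $\delta/2$ with probability at most $2\exp(-c\delta^2/s^2)$. A $1/4$-net with at most $9^K$ points gives $\|W^TW-EW^TW\|\le\delta$ outside an event of the stated probability. Finally, $EW^TW\le(1-\delta)I$. □

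**Notation and conventions.** The letters $c$ and $C$ stand for positive constants that may change from line to line. They may depend on $m$, on $r$ and on any subscripts shown. In Section 4.1 they may also depend on the constants in (4), and in Section 5 on the model. They never depend on $n$, $K$ or $f$.

We write $a_n\asymp a_n'$ when the ratio stays between two positive constants for large $n$. Intervals of indices contain integers only. The white noise sample size may be any positive number. For a vector or array, $|\cdot|$ is the Euclidean length, except for $|\mathbf N|$ and $|\mathbf a|$ as defined above. For a matrix, $\|X\|=\|X\|_\infty$ is the operator norm and $\|X\|_p$ is the $\ell_p$ (quasi-)norm of the singular values. The positive part of a symmetric matrix is taken on its eigenvalues.
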